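# Probabilistic Safety Between Triggering Times: A Short Proof of a Corrected Self-triggering Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the self-triggering theorem of Khojasteh, Dhiman, Franceschetti, and Atanasov, which bounds how long a system with learned dynamics may safely hold its control input. The theorem is false as published: a single integrator meets its hypotheses and leaves the safe set. We give a short, self-contained proof of a corrected version, in which part of the safety margin pays for the change in the barrier gradient. For affine barriers with a nonrandom period and constants, we recover the published statement exactly. When the period depends on an uncertain velocity, the published product of probabilities can also fail, and a union bound is the best general replacement.

## 1. Introduction

A robot that learns its dynamics during operation must act on an uncertain model, and it can revise its input only at discrete times. Control barrier functions (CBFs) (Ames et al., 2019) express safety as an inequality that can be enforced at each update. The controller also needs to know how long that inequality survives while the input is held.

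For known dynamics, Yang et al. (2019) compute such a period. They differentiate the distance from the last sampled state and apply a comparison theorem. Shaw Cortez et al. (2021) and Breeden et al. (2021) derive sampled-data margins from Lipschitz constants of the Lie derivatives, which account for the variation of the barrier gradient. Breeden et al. also give a one-sided second-order margin. For Gaussian Process (GP) dynamics, Khojasteh et al. (2020, Theorem 3) combine the estimate of Yang et al. with a chance constraint to obtain a logarithmic triggering period. Dhiman et al. (2023) extend this framework and compute Lipschitz constants from the kernel. Lederer et al. (2024) study sampled-data GP control with twice differentiable barriers.

Our subject is Theorem 3 of Khojasteh et al. (2020). **We do not prove it as published, because in that form it is false.** We make the following **contributions**. First, we prove a corrected theorem for $C^1$ barriers using one monotone quantity and one identity. The proof uses no trajectory lemma, comparison theorem, Gaussian computation, or feasibility at the next update. Second, we recover the published period for convex barriers when the dynamics are Lipschitz along the trajectory. We also recover the published probability when the Lipschitz event concerns the centered GP and the chance constraint has level at least $1/2$. Finally, we show by examples that neither correction can be dropped in general. **The appendix contains notation, remarks, and all proofs.**

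## 2. Background

We study the control-affine system

$$
\dot x=f(x)+g(x)u=:F(x)\underline u,\qquad \underline u:=\begin{bmatrix}1\\u\end{bmatrix},\tag{1}
$$

with state in an open set $\mathcal D\subset\mathbb R^n$, input $u\in\mathbb R^m$, and continuous $F$.

### 2.1. Known Dynamics: The Control Barrier Condition

Let $\mathcal C=\{x\in\mathcal D: h(x)\ge0\}$ with $h\in C^1(\mathcal D,\mathbb R)$, and let $\alpha$ be an extended class $K_\infty$ function. Define

$$
\mathrm{CBC}(x,u):=\nabla h(x)^\top F(x)\underline u+\alpha(h(x)).
$$

A trajectory that starts in $\mathcal C$ and keeps $\mathrm{CBC}\ge0$ stays in $\mathcal C$, since $h$ would be increasing wherever it was negative.

### 2.2. Unknown Dynamics: Chance-constrained Control

At a triggering time $t_k$, the state $x_k\in\mathcal C$ is known. The dynamics $F$ have a GP posterior $\mathbb P$ with mean $M_k$ and continuous sample paths. Given $Q\succ0$, a margin $\zeta>0$, and $\tilde p_k\in(0,1)$, the controller solves

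$$
\min_{u_k}\ u_k^\top Qu_k\qquad\text{s.t.}\quad \mathbb P(\mathcal A)\ge\tilde p_k,\qquad \mathcal A:=\{\mathrm{CBC}(x_k,u_k)\ge\zeta\}.\tag{2}
$$

It then holds $u_k$ for a period $\tau_k>0$. We measure time $s$ from $t_k$. Thus $x(s)$ denotes a maximal solution of (1) with input $u_k$ and $x(0)=x_k$, and $\dot x_k:=F(x_k)\underline u_k$.

## 3. Problem Statement

Fix $L_k>0$. Let $\mathcal E$ be the event that the solution exists on $[0,\tau_k)$ and

$$
\|\dot x(s)-\dot x_k\|\le L_k\|x(s)-x_k\|\qquad\text{for all }s\in[0,\tau_k).\tag{3}
$$

As in Khojasteh et al. (2020), we use constants $\chi_k>0$ and $L_{\alpha\circ h}\ge0$ such that, for all $s\in[0,\tau_k)$,

$$
\|\nabla h(x(s))\|\le\chi_k,\qquad |\alpha(h(x(s)))-\alpha(h(x_k))|\le L_{\alpha\circ h}\|x(s)-x_k\|.\tag{4}
$$

These two constants and $\tau_k$ may depend on $\dot x_k$.

**Problem 1.** Given a solution $u_k$ of (2) and a bound $\mathbb P(\mathcal E)\ge q_k$, find $\tau_k$ and $p_k$ such that

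$$
\mathbb P\big(\mathrm{CBC}(x(s),u_k)\ge0\ \text{ for all }s\in[0,\tau_k)\big)\ge p_k.\tag{5}
$$

For $z>0$, define

$$
K_k:=\chi_kL_k+L_{\alpha\circ h},\qquad T_k(z):=\frac1{L_k}\ln\!\left(1+\frac{L_k\,z}{K_k\|\dot x_k\|}\right),
$$

with $T_k(z):=\infty$ if $\dot x_k=0$. Under (4) and $\dot x_k\neq0$, the published theorem asserts that $\tau_k\le T_k(\zeta)$ gives probability $p_k=\tilde p_kq_k$. It bounds the probability at each time separately, which is a weaker requirement than (5).

## 4. Self-triggered Control with a Corrected Safety Margin

Three things change while the input is held: the velocity, the value of $\alpha\circ h$, and the gradient of $h$. The published proof omits the third. We reserve a part $\gamma_k$ of the margin for it.

**Theorem 1.** *Let $u_k$ be feasible for (2), and let $\mathbb P(\mathcal E)\ge q_k$. Let $\gamma_k\in[0,\zeta)$, possibly depending on $\dot x_k$, and let*

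$$
\tau_k\le T_k(\zeta-\gamma_k)=\frac1{L_k}\ln\!\left(1+\frac{L_k(\zeta-\gamma_k)}{(\chi_kL_k+L_{\alpha\circ h})\|\dot x_k\|}\right).\tag{6}
$$

*Suppose that on $\mathcal A\cap\mathcal E$ the bounds (4) hold and*

$$
\big(\nabla h(x_k)-\nabla h(x(s))\big)^\top\dot x_k\le\gamma_k\qquad\text{for all }s\in[0,\tau_k).\tag{7}
$$

*Then, on $\mathcal A\cap\mathcal E$, $\mathrm{CBC}(x(s),u_k)\ge0$ for all $s\in[0,\tau_k)$. Consequently, (5) holds with*

*(a) $p_k=\tilde p_kq_k$ if $\mathbb P(\mathcal E\mid\mathcal A)\ge q_k$, which is automatic when $\dot x_k$ is nonrandom;*

*(b) $p_k=\tilde p_k+q_k-1$ in all cases.*

(Proof in Sec. C.1.)

**Corollary 1.** *Let $h$ be affine, and let $\tau_k$, $\chi_k$, and $L_{\alpha\circ h}$ be nonrandom. If $u_k$ is feasible for (2), $\mathbb P(\mathcal E)\ge q_k$, and both (4) and $\tau_k\le T_k(\zeta)$ hold almost surely, then (5) holds with $p_k=\tilde p_kq_k$.* (Proof in Sec. C.2.)

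**Remark 1.** Condition (7) needs no smoothness beyond $h\in C^1$. Appendix B shows how to choose $\gamma_k$ and a positive period without knowing the trajectory. If $\nabla h$ is $H$-Lipschitz on $\mathbb R^n$, the resulting period is the published one with $K_k$ replaced by $K_k+H\|\dot x_k\|$.

## 5. Extension to Convex Barriers and Centered Lipschitz Bounds

We next give conditions under which each correction can be removed. Theorem 1 does not depend on this section.

Let $\mathcal E'\subset\mathcal E$ be the event that the solution exists on $[0,\tau_k)$ and

$$
\|\dot x(s)-\dot x(\sigma)\|\le L_k\|x(s)-x(\sigma)\|\qquad\text{for all }s,\sigma\in[0,\tau_k).
$$

**Proposition 1.** *Let $\mathcal D$ and $h$ be convex, let $\tau_k\le T_k(\zeta)$, and let (4) hold on $\mathcal A\cap\mathcal E'$. Then, on $\mathcal A\cap\mathcal E'$, $\mathrm{CBC}(x(s),u_k)\ge0$ for all $s\in[0,\tau_k)$.* (Proof in Sec. C.3.)

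This covers the obstacle barrier $h(x)=\|x-c\|^2-r^2$, with no correction for its curvature.

**Proposition 2.** *Let $u_k$ be feasible for (2) with $\tilde p_k\ge1/2$. Let $K_k$ be nonrandom and $\tau_k\le T_k(\zeta)$. Suppose that the closed ball $\mathcal B$ of radius $\zeta/K_k$ about $x_k$ lies in $\mathcal D$, and that $M_k(\cdot)\underline u_k$ is $L'$-Lipschitz on $\mathcal B$ for a constant $L'\le L_k$. If the event*

$$
\mathcal S:=\{(F-M_k)(\cdot)\,\underline u_k\text{ is }(L_k-L')\text{-Lipschitz on }\mathcal B\}
$$

*has probability at least $q_k$, then $\mathbb P(\mathcal A\cap\mathcal E')\ge\tilde p_kq_k$.* (Proof in Sec. C.4.)

When both propositions apply, the published period and probability are valid even if $\dot x_k$ is random.

## 6. Examples

Throughout this section, $Z$ is a standard Gaussian variable.

**Example 1 (the published period can be unsafe).** Take the known system $\dot x=u$ on $\mathbb R$, with

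$$
h(x)=1-x^2,\qquad \alpha(r)=r/12,\qquad x_k=-1,\qquad \zeta=2,\qquad L_k=1/12.
$$

Since $\mathrm{CBC}(x_k,u)=2u$, program (2) gives $u_k=1$, so $x(s)=s-1$. The velocity is constant, so $\mathbb P(\mathcal E)=1$.

Let $\tau_k=3$. For $x\in[-1,2)$,

$$
|h'(x)|\le4,\qquad |\alpha(h(x))-\alpha(h(x_k))|=\tfrac1{12}|1-x|\,|x+1|\le\tfrac16|x-x_k|.
$$

Thus (4) holds with $\chi_k=4$ and $L_{\alpha\circ h}=1/6$. This gives $K_k=1/2$ and $T_k(\zeta)=12\ln(4/3)>3$, so every published hypothesis holds. However, for $s\in(2,3)$ we have $x(s)>1$, and both $h$ and $\mathrm{CBC}=-2x+\alpha(h)$ are negative with probability one.

The same failure occurs with the uncertain dynamics $f=Z$, $g=1-Z$, and $\tilde p_k\ge1/2$. An input $u<1$ meets the margin only when $Z\ge1$, so again $u_k=1$ and $\dot x\equiv1$.

**Example 2 (the union bound cannot be improved).** Let $\tilde p_k,q_k\in(0,1)$ with $\tilde p_k+q_k>1$. Choose $z_0<z_1$ such that $\mathbb P(Z\ge z_0)=\tilde p_k$ and $\mathbb P(Z\le z_1)=q_k$. For $N>0$, consider the GP dynamics of the state $x=(a,b)$ given by

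$$
\dot a=Z-z_1,\qquad \dot b=\zeta+Z-z_0-Na_++u.
$$

Take $x_k=0$, $h(a,b)=b$, $\alpha(r)=r$, $L_k=\chi_k=L_{\alpha\circ h}=1$, and $\gamma_k=0$. Then $u_k=0$ solves (2), with $\mathcal A=\{Z\ge z_0\}$. The velocity is constant on $\{Z\le z_1\}$, so $\mathbb P(\mathcal E)\ge q_k$. The period $\tau_k=T_k(\zeta)$ is positive and does not depend on $N$. Integration gives

$$
\mathrm{CBC}(x(s),0)=(\zeta+Z-z_0)(1+s)-N(Z-z_1)_+\big(s+s^2/2\big).
$$

Given $\varepsilon>0$, choose $\zeta$ with $\mathbb P(z_0-\zeta\le Z<z_0)<\varepsilon$. Then choose $s>0$ with $\mathbb P(\tau_k\le s)<\varepsilon$. As $N\to\infty$,

$$
\mathbb P\big(\mathrm{CBC}(x(s),0)\ge0\big)\to\mathbb P(z_0-\zeta\le Z\le z_1)<\tilde p_k+q_k-1+\varepsilon.
$$

Hence, for large $N$,

$$
\mathbb P\big(s\ge\tau_k\ \text{ or }\ \mathrm{CBC}(x(s),0)\ge0\big)<\tilde p_k+q_k-1+2\varepsilon.
$$

Theorem 1(b) is therefore optimal, even at a single time. The product $\tilde p_kq_k$ exceeds that bound by $(1-\tilde p_k)(1-q_k)$, so it fails here for small $\varepsilon$.

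**Example 3 (the period is attained).** Take $\dot x=x-3+u$, $h(x)=x$, $\alpha(r)=r$, $x_k=2$, and $\zeta=L_k=\chi_k=L_{\alpha\circ h}=1$. Then $u_k=0$, and we may take $\gamma_k=0$. We have $x(s)=3-e^s$ and $\mathrm{CBC}(x(s),0)=3-2e^s$, which changes sign exactly at $s=\ln(3/2)=T_k(\zeta)$.

## 7. Conclusion

A bound on the distance travelled gives a short proof of the logarithmic self-triggering period, once the change in the barrier gradient is deducted from the margin. The product of probabilities is valid under the conditions of Theorem 1(a) or Proposition 2, while the union bound needs no such condition. We have not treated barrier conditions of higher order.

## Appendix A. Notations

Norms are Euclidean, and $a_+:=\max(a,0)$. We abbreviate $\mathrm{CBC}(s):=\mathrm{CBC}(x(s),u_k)$. The distance travelled is

$$
\rho(s):=\int_0^s\|\dot x(\sigma)\|\,d\sigma.
$$

It is continuously differentiable, and $\|x(s)-x(\sigma)\|\le\rho(s)-\rho(\sigma)$ for $\sigma\le s$.

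## Appendix B. Remarks

**Choosing $\gamma_k$.** Let $\omega(R):=\max_{\|y-x_k\|\le R}\|\nabla h(y)-\nabla h(x_k)\|$, for radii whose closed ball lies in $\mathcal D$. Since $\omega(R)\to0$ as $R\to0$, some $R>0$ satisfies

$$
K_kR+\|\dot x_k\|\,\omega(R)\le\zeta.
$$

Then $\gamma_k=\|\dot x_k\|\omega(R)$ and $\tau_k=T_k(K_kR)$ satisfy (6). On $\mathcal E$, estimate (8) below gives $\|x(s)-x_k\|<R$, so (7) also holds. If $\nabla h$ is $H$-Lipschitz on $\mathbb R^n$, take $R=\zeta/(K_k+H\|\dot x_k\|)$ to obtain the period in Remark 1.

**Sources of the argument.** The plan of spending a margin along the trajectory and the formula $T_k(\zeta)$ come from Khojasteh et al. (2020). The exponential displacement bound is Proposition 1 of Yang et al. (2019). We derive it by the integrating factor from the classical proof of the Grönwall–Bellman inequality (Bellman, 1943). Working with $\rho$ avoids both the comparison theorem and differentiation of a norm at zero.

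## Appendix C. Proofs

### C.1. Proof of Theorem 1 (self-triggered control)

Let $s\in[0,\tau_k)$. On $\mathcal E$ we have $\|\dot x(s)-\dot x_k\|\le L_k\rho(s)$, and hence $\rho'\le\|\dot x_k\|+L_k\rho$. Therefore $e^{-L_ks}\big(\|\dot x_k\|+L_k\rho(s)\big)$ is nonincreasing, which gives $L_k\rho(s)\le\|\dot x_k\|(e^{L_ks}-1)$. By the definition of $T_k$,

$$
K_k\rho(s)<z\qquad\text{whenever } z>0\text{ and } s<T_k(z).\tag{8}
$$

On $\mathcal A\cap\mathcal E$, the Cauchy–Schwarz inequality, (4), and (7) give

$$
\begin{aligned}
\mathrm{CBC}(s)={}&\underbrace{\mathrm{CBC}(0)}_{\ge\,\zeta}
+\underbrace{\nabla h(x(s))^\top\big(\dot x(s)-\dot x_k\big)}_{\ge\,-\chi_kL_k\rho(s)}\\
&+\underbrace{\alpha(h(x(s)))-\alpha(h(x_k))}_{\ge\,-L_{\alpha\circ h}\rho(s)}
+\underbrace{\big(\nabla h(x(s))-\nabla h(x_k)\big)^\top\dot x_k}_{\ge\,-\gamma_k}.
\end{aligned}
$$

Thus $\mathrm{CBC}(s)\ge\zeta-\gamma_k-K_k\rho(s)>0$ by (6) and (8).

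Part (b) is the union bound. Part (a) follows from $\mathbb P(\mathcal A\cap\mathcal E)=\mathbb P(\mathcal A)\,\mathbb P(\mathcal E\mid\mathcal A)$. If $\dot x_k$ is nonrandom, so is $\mathrm{CBC}(0)$. Then $\mathbb P(\mathcal A)>0$ forces $\mathbb P(\mathcal A)=1$, and $\mathbb P(\mathcal E\mid\mathcal A)=\mathbb P(\mathcal E)$. ∎

### C.2. Proof of Corollary 1 (affine barriers)

The gradient is constant, so (7) holds with $\gamma_k=0$. The inequality $0<\tau_k\le T_k(\zeta)$ bounds $\|\dot x_k\|$ almost surely by a constant. A bounded Gaussian vector is nonrandom, so Theorem 1(a) applies. ∎

### C.3. Proof of Proposition 1 (convex barriers)

Work on $\mathcal A\cap\mathcal E'$. The case $s=0$ is immediate, so fix $s\in(0,\tau_k)$. Put $a:=\nabla h(x_k)$ and $b:=\nabla h(x(s))$. Convexity gives $(b-a)^\top(x(s)-x_k)\ge0$. By the mean value theorem for $\sigma\mapsto(b-a)^\top x(\sigma)$, some $\sigma\in(0,s)$ satisfies $(b-a)^\top\dot x(\sigma)\ge0$. Hence

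$$
\begin{aligned}
b^\top\dot x(s)-a^\top\dot x_k
&\ge b^\top\big(\dot x(s)-\dot x(\sigma)\big)+a^\top\big(\dot x(\sigma)-\dot x_k\big)\\
&\ge-\chi_kL_k\big(\rho(s)-\rho(\sigma)\big)-\chi_kL_k\rho(\sigma)=-\chi_kL_k\rho(s).
\end{aligned}
$$

Together with (4) and (8), this yields $\mathrm{CBC}(s)\ge\zeta-K_k\rho(s)>0$. ∎

### C.4. Proof of Proposition 2 (centered Lipschitz bounds)

On $\mathcal S$, the field $F(\cdot)\underline u_k$ is $L_k$-Lipschitz on $\mathcal B$. As long as the trajectory stays in $\mathcal B$ and $s<\tau_k$, the derivation of (8) gives $\rho(s)<\zeta/K_k$. The trajectory therefore cannot reach $\partial\mathcal B$ before $\tau_k$. Since it is confined to a compact subset of $\mathcal D$, it exists on $[0,\tau_k)$. Hence $\mathcal S\subset\mathcal E'$.

We use the inequality of Khatri (1967) and Šidák (1967): if $(Y,X_1,\dots,X_N)$ is a centered Gaussian vector and $c,c_1,\dots,c_N\ge0$, then

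$$
\mathbb P\big(|Y|\le c,\ |X_i|\le c_i\ \forall i\big)\ge\mathbb P(|Y|\le c)\,\mathbb P\big(|X_i|\le c_i\ \forall i\big).
$$

Let $G:=(F-M_k)\underline u_k$, $Y:=\nabla h(x_k)^\top G(x_k)$, and $c:=\mathbb E[\mathrm{CBC}(0)]-\zeta$. Then $\mathcal A=\{Y\ge-c\}$, and $\mathbb P(\mathcal A)\ge1/2$ forces $c\ge0$.

By continuity, $\mathcal S$ is the intersection of the events

$$
|e^\top(G(y)-G(y'))|\le(L_k-L')\|y-y'\|
$$

over countable dense sets of unit vectors $e$ and points $y,y'\in\mathcal B$. Applying the inequality to finite intersections and passing to the limit gives $\mathbb P(\{|Y|>c\}\cap\mathcal S)\le\mathbb P(|Y|>c)\,\mathbb P(\mathcal S)$.

The map $G\mapsto-G$ preserves both the law of $G$ and the event $\mathcal S$. Therefore

$$
\mathbb P(\mathcal A^c\cap\mathcal S)=\tfrac12\,\mathbb P(\{|Y|>c\}\cap\mathcal S)\le\tfrac12\,\mathbb P(|Y|>c)\,\mathbb P(\mathcal S)=\mathbb P(\mathcal A^c)\,\mathbb P(\mathcal S).
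$$

It follows that $\mathbb P(\mathcal A\cap\mathcal E')\ge\mathbb P(\mathcal A\cap\mathcal S)\ge\mathbb P(\mathcal A)\,\mathbb P(\mathcal S)\ge\tilde p_kq_k$. ∎
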